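# The Limits of Representing Linear Constraints in Minimax Chebyshev Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The relaxed Chebyshev center (RCC) estimates a vector from linear measurements with bounded noise, and provides a bound on its worst-case squared error. Both depend on the ellipsoids used to represent the prior set. We determine, over the reals, how much is lost by fixing this representation before the data are seen. For every full-dimensional polytope in $\mathbb R^m$ and every finite representation, there are data on which another representation reduces the bound by a factor arbitrarily close to $m$. Conversely, every such polytope has a finite representation that never loses more than $m+\varepsilon$. For the unit cube, with data consistent with some point at distance at least $\delta$ from its faces, the largest loss of the usual quadratic representation over all dimensions is $\frac12\ln(1/\delta)+O(\ln\ln(1/\delta))$. The proof extends Nesterov's $\pi/2$ theorem to prescribed means, with the optimal constant. For fixed $\delta$, our lower bound also holds for all representations of subexponential size and, unless P = NP, for all error bounds computable in polynomial time.

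**Index Terms**—Bounded error estimation, Chebyshev center, Grothendieck inequality, hardness of approximation, semidefinite relaxation.

## I. INTRODUCTION

A basic task in signal processing is to recover a deterministic vector $x$ from observations $y=Ax+w$. In bounded error estimation, all that is known is that $\|w\|^2\le\rho$ and that $x$ lies in a set $\mathcal C$. The estimate with the smallest worst-case error is the Chebyshev center of the vectors consistent with this information, which is generally hard to compute.

For $\mathcal C$ an intersection of ellipsoids, Eldar, Beck, and Teboulle [1], extending [2], proposed a semidefinite approximation called the relaxed Chebyshev center (RCC). They observed that it depends on the inequalities describing $\mathcal C$, as other Lagrangian bounds do [3], and asked how linear constraints are best represented. They proved that writing $\ell\le a^Tx\le u$ as $(a^Tx-\ell)(a^Tx-u)\le0$ never gives a worse bound than two linear inequalities. A polytope, however, is contained in infinitely many ellipsoids, and any of them may be added to its description. This leaves open how much more can be gained.

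Later work has compared the RCC with the exact center. It includes cases of exactness [4], guarantees for intersections of balls [5], and a convergent hierarchy of larger relaxations [6]. The closest result to the representation question is the $\pi/2$ theorem of Rietz and Nesterov [7], [8]. In the present language, it says that if $\mathcal C$ is a box and the RCC happens to be its midpoint, then no representation improves the quadratic one by more than $\pi/2$. For homogeneous quadratic maximization this constant is tight (see [9]), and improving it is NP-hard [10]. The theorem does not cover estimates away from the midpoint. There the coordinates can have very different scales, a difficulty that also leads to polylogarithmic factors in quadratic ratio problems [11].

In this paper we define the *loss* of a representation as the largest factor by which its bound can be reduced by a representation chosen after seeing the data. Our first result is that, for every full-dimensional polytope in $\mathbb R^m$, the infimum of the loss over finite representations is exactly $m$. The quadratic representation of [1], with tight interval bounds, attains this value for boxes and simplices. For quadrilaterals its loss can be arbitrarily large.

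We then turn to the unit cube, and assume that some consistent vector is at distance at least $\delta$ from its faces. We prove a version of the $\pi/2$ theorem for means in $[\delta,1-\delta]$ and identify its optimal constant $\gamma(\delta)=\frac12\ln(1/\delta)+O(1)$. The worst-case loss of the quadratic representation over all dimensions lies between $\gamma(\delta)$ and $\gamma(\delta)+\frac12\ln\ln(1/\delta)+O(1)$. For fixed $\delta$, any constant below $\gamma(\delta)$ requires exponentially many fixed ellipsoids, and is NP-hard to achieve by any method.

Section II defines the loss. Arbitrary polytopes are treated in Section III. Sections IV and V contain the upper and lower bounds for the cube. Section VI gives two examples, in the second of which a single added ellipsoid reduces the actual worst-case squared error by a factor approaching four.

## II. THE LOSS OF A REPRESENTATION

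All vectors and matrices are real. We write $e_i$ for the standard basis vectors, $t_+=\max(t,0)$, and $H\succeq K$ if $H-K$ is positive semidefinite. For a quadratic $f(x)=x^THx+g^Tx+d$, we call $H$ the matrix of $f$ and put
$$f(x,\Sigma)=f(x)+\operatorname{Tr}(H\Sigma).$$

Let $\mathcal C\subset\mathbb R^m$ be a polytope with nonempty interior. A quadratic is *valid* if it is convex and nonpositive on $\mathcal C$. By convexity, it suffices to check the vertices. A *representation* is a finite set $\mathcal F$ of valid quadratics with $\mathcal C=\{x:f(x)\le0,\ f\in\mathcal F\}$. As in [1], degenerate ellipsoids such as half-spaces are allowed.

An *instance* is a triple $(A,y,\rho)$, with $A^TA$ invertible, for which
$$\mathcal Q=\{x\in\mathcal C:f_0(x)\le0\},\qquad f_0(x)=\|y-Ax\|^2-\rho,$$
has an interior point. Every strictly convex quadratic that is negative somewhere in $\mathcal C$ is the function $f_0$ of an instance. Let
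$$\operatorname{err}(\hat x)=\max_{x\in\mathcal Q}\|\hat x-x\|^2,\qquad R^2=\min_{\hat x}\operatorname{err}(\hat x).$$

Substituting $\Sigma=\Delta-xx^T$ in [1, eq. (15)], the RCC problem becomes
$$V(\mathcal F)=\max\{\operatorname{Tr}\Sigma:\ \Sigma\succeq0,\ f(x,\Sigma)\le0\ \text{ for } f\in\mathcal F\cup\{f_0\}\}.\tag{1}$$
The estimate $\hat x_{\mathcal F}$ is the $x$-part of a solution. By [1], it is unique, belongs to $\mathcal Q$, and satisfies $\operatorname{err}(\hat x_{\mathcal F})\le V(\mathcal F)$.

For a given instance let $V^*=\inf_{\mathcal F}V(\mathcal F)$, so that $R^2\le V^*\le V(\mathcal F)$. The *loss* of $\mathcal F$ is
$$\Lambda(\mathcal F)=\sup_{(A,y,\rho)}\frac{V(\mathcal F)}{V^*}.$$
We bound $V^*$ from below and above as follows.

**Lemma II.1:**

(a) Let $(x,\Sigma)$ be feasible in (1). If a random vector $X\in\mathcal C$ has mean $x$ and $\Sigma\preceq c\operatorname{Cov}X$ with $c\ge1$, then $\operatorname{Tr}\Sigma\le cV^*$.

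(b) Let $f$ be valid. If the matrix of $f_0+f$ is $\succeq I$ and $f_0+f\ge-r$ on $\mathbb R^m$, then $V^*\le V(\mathcal F\cup\{f\})\le r$.

*Proof:* In (a), every valid $f$ satisfies $f(x,\Sigma/c)\le f(x,\operatorname{Cov}X)=\mathbb Ef(X)\le0$. Also $f_0(x,\Sigma/c)\le f_0(x,\Sigma)\le0$. Thus $(x,\Sigma/c)$ is feasible for every representation. In (b), each feasible pair satisfies $0\ge(f_0+f)(x,\Sigma)\ge-r+\operatorname{Tr}\Sigma$. ∎

## III. ARBITRARY LINEAR CONSTRAINTS

The *quadratic representation* of $\mathcal C$ consists of the functions $(a^Tx-\ell)(a^Tx-u)$, where $a$ is a facet normal and $[\ell,u]$ is the range of $a^Tx$ on $\mathcal C$.

**Theorem III.1:** Let $\mathcal C\subset\mathbb R^m$ be a polytope with nonempty interior.

(a) Every representation satisfies $\Lambda(\mathcal F)\ge m$.

(b) For every $\varepsilon>0$, some representation satisfies $\Lambda(\mathcal F)\le m+\varepsilon$.

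(c) If $\mathcal C$ is a box or a simplex, its quadratic representation has loss exactly $m$.

### A. The Lower Bound

We use a point whose coordinates have widely separated scales. A fixed ellipsoid responds essentially to only one of these scales, whereas an ellipsoid adapted to the point responds to all of them.

**Lemma III.1:** Suppose that $\bar x\pm\bar v$ and $\bar x+z_1,\dots,\bar x+z_k$ belong to $\mathcal C$, and put
$$x^\circ=\bar x+\sum_{i=1}^k\theta^{2i}z_i,\qquad v=\bar v+\sum_{i=1}^k\theta^iz_i.\tag{2}$$
For each valid $f$ and $\varepsilon\in(0,1)$, we have $f(x^\circ,(1-\varepsilon)vv^T)\le0$ for all sufficiently small $\theta>0$.

*Proof:* Write $f(\bar x+u)=u^THu+g^Tu+d$. Averaging over $u=\pm\bar v$ gives $\bar v^TH\bar v+d\le0$. If $d<0$, the quantity in question tends to $d+(1-\varepsilon)\bar v^TH\bar v\le\varepsilon d<0$.

If $d=0$, then $H\bar v=0$ and $0\le z_i^THz_i\le-g^Tz_i$. An index with $g^Tz_i=0$ therefore has $Hz_i=0$ and contributes nothing. If all indices are of this kind, the quantity is zero. Otherwise, for the first $i$ with $g^Tz_i<0$, it equals
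$$\theta^{2i}\big(g^Tz_i+(1-\varepsilon)z_i^THz_i\big)+O(\theta^{2i+1}).$$
The leading coefficient is at most $\varepsilon g^Tz_i<0$. ∎

*Proof of Theorem III.1(a):* Choose faces $\mathcal C_0\subset\dots\subset\mathcal C_m=\mathcal C$ with $\dim\mathcal C_i=i$, and translate so that $\mathcal C_0=\{0\}$. Let $z_i$ be a point of $\mathcal C_i$ farthest from the span of $\mathcal C_{i-1}$. The $z_i$ form a basis; write $x=\sum_i\xi_i(x)z_i$. Since $\mathcal C_{k-1}$ is a facet of $\mathcal C_k$, each $x\in\mathcal C_k\setminus\mathcal C_{k-1}$ has $0<\xi_k(x)\le1$ and $\xi_i(x)=0$ for $i>k$.

Define vectors $a,b$ by
$$a^Tx=\sum_i\theta^{-i}\xi_i(x),\qquad b^Tx=\sum_i\theta^{-2i}\xi_i(x).$$
At a vertex in $\mathcal C_k\setminus\mathcal C_{k-1}$, we have $\theta^{2k}(a^Tx)^2\to\xi_k^2$ and $\theta^{2k}b^Tx\to\xi_k$ as $\theta\to0$. Hence, for fixed $\varepsilon\in(0,1)$ and small $\theta$,
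$$f(x)=(1-\varepsilon)(a^Tx)^2-b^Tx\tag{3}$$
is valid.

Take $\bar x=\bar v=0$ and $k=m$ in (2), so that $a^Tv=b^Tx^\circ=m$. Put $u=x-x^\circ$ and
$$\Pi=\frac{va^T}{m},\qquad\kappa=\frac{(1+\varepsilon)\|v\|^2}{(1-\varepsilon)m^2},$$
$$f_0(x)=(1+\varepsilon^{-1})\|(I-\Pi)u\|^2+\varepsilon(\|u\|^2-\|v\|^2)+\kappa b^Tu.\tag{4}$$
This defines an instance, because $f_0$ is strictly convex and is negative at $x^\circ\in\mathcal C$.

Since $\Pi v=v$, we have $f_0(x^\circ,(1-\varepsilon)vv^T)<0$. As $\mathcal F$ is finite, Lemma III.1 gives $V(\mathcal F)\ge(1-\varepsilon)\|v\|^2$ for small $\theta$. On the other hand,
$$f_0+\kappa f=(1+\varepsilon^{-1})\|(I-\Pi)u\|^2+(1+\varepsilon)\|\Pi x\|^2+\varepsilon\|u\|^2-\varepsilon\|v\|^2-\kappa m.\tag{5}$$
Its matrix is $\succeq I$, because $\|h\|^2\le(1+\varepsilon^{-1})\|(I-\Pi)h\|^2+(1+\varepsilon)\|\Pi h\|^2$. Lemma II.1(b) gives $V^*\le\varepsilon\|v\|^2+\kappa m$. The resulting lower bound on $V(\mathcal F)/V^*$ tends to $m$ as $\varepsilon\to0$. ∎

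### B. The Upper Bound

At one interior point, the factor $m$ follows from determinant maximization, as in the Kiefer–Wolfowitz theorem [12]. The difficulty is to cover all points, including those approaching the boundary, with finitely many ellipsoids. We do this by induction on the dimension.

**Lemma III.2:** Let $\mathcal W$ be a finite family of vectors spanning a $d$-dimensional Euclidean space, and suppose that a linear functional $\phi$ is positive on $\mathcal W$. Call a pair $(H,\ell)$ *admissible* if $H\succeq0$, $\ell$ is linear, and $w^THw\le\ell(w)$ for all $w\in\mathcal W$.

For every $\varepsilon>0$ there is a finite set of admissible pairs with the following property. If $\xi\in\operatorname{cone}\mathcal W$ and a matrix $U$ satisfy $\operatorname{Tr}(U^THU)\le\ell(\xi)$ for all these pairs, then there are $\lambda_w\ge0$ and vectors $c_w$ such that
$$\xi=\sum_w\lambda_ww,\qquad U=\sum_w\sqrt{\lambda_w}\,wc_w^T,\qquad\sum_w\|c_w\|^2\le d+\varepsilon.\tag{6}$$

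*Proof:* The case $d=0$ is trivial. For $d\ge1$, include the pair $(I,M\phi)$ with $M$ large. It forces $U=0$ when $\xi=0$. The statement is invariant under $(\xi,U)\mapsto(t\xi,\sqrt t\,U)$, so we may assume $\phi(\xi)=1$. This section of the cone is compact. It therefore suffices to find, for each of its points $\xi^0$, finitely many pairs that work for all $\xi$ near $\xi^0$.

Consider the face of the cone whose relative interior contains $\xi^0$. Let $\mathcal W_1$ be the members of $\mathcal W$ in this face and $\mathcal W_2$ the others. Let $P$ be the orthogonal projection onto $E_1=\operatorname{span}\mathcal W_1$, whose dimension is $d_1\ge1$. Choose a linear functional $\psi$ that vanishes on $\mathcal W_1$ and is positive on $\mathcal W_2$.

The vectors $(I-P)w$, $w\in\mathcal W_2$, span $E_1^\perp$, and $\psi$ is positive on them. Apply the induction hypothesis to them with $\varepsilon/2$, and compose the resulting pairs with $I-P$. These pairs are admissible for $\mathcal W$.

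We need one more pair. On $E_1$, put $K(\mu)=\sum_{\mathcal W_1}\mu_www^T$. Let $\mu^0$ maximize $\log\det K(\mu)$ subject to $\mu\ge0$ and $\sum\mu_ww=\xi^0$. The feasible set is compact and contains a positive vector, so $K_0=K(\mu^0)$ is invertible. The optimality conditions give a linear functional $\ell_0$ with $w^TK_0^{-1}w\le\ell_0(w)$ on $\mathcal W_1$, with equality when $\mu^0_w>0$. In particular $\ell_0(\xi^0)=d_1$. Add the pair
$$(PK_0^{-1}P,\ \ell_0\circ P+M\psi),\tag{7}$$
which is admissible for large $M$.

Now let $(\xi,U)$ satisfy these constraints. Below, $o(1)$ refers to $\xi\to\xi^0$ and is uniform in $U$. Induction supplies $\lambda_w,c_w$ for $w\in\mathcal W_2$, with $\sum_{\mathcal W_2}\|c_w\|^2\le d-d_1+\varepsilon/2$, such that
$$\xi'=\xi-\sum_{\mathcal W_2}\lambda_ww\quad\text{and the columns of}\quad U'=U-\sum_{\mathcal W_2}\sqrt{\lambda_w}\,wc_w^T$$
lie in $E_1$. Since $\sum_{\mathcal W_2}\lambda_w\psi(w)=\psi(\xi)=o(1)$, these weights are $o(1)$. Thus $\xi'=\xi^0+o(1)$ and $\|U'-PU\|_F=o(1)$.

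As $\xi^0$ is interior to $\operatorname{cone}\mathcal W_1$ in $E_1$, we have $\xi'-(1-t)\xi^0\in\operatorname{cone}\mathcal W_1$ for some $0\le t=o(1)$. Hence $\xi'=\sum_{\mathcal W_1}\lambda_ww$ with $\lambda_w\ge(1-t)\mu^0_w$, and $K=K(\lambda)\succeq(1-t)K_0$. For $w\in\mathcal W_1$ set $c_w=\sqrt{\lambda_w}\,U'^TK^{-1}w$. Then $\sum_{\mathcal W_1}\sqrt{\lambda_w}\,wc_w^T=U'$, and the constraint for (7) gives
$$\sum_{\mathcal W_1}\|c_w\|^2=\operatorname{Tr}(U'^TK^{-1}U')\le d_1+o(1).$$
This proves (6) near $\xi^0$. ∎

*Proof of Theorem III.1(b):* Write $\tilde x=(1,x)\in\mathbb R^{m+1}$, and apply the lemma to the vectors $\tilde z$, where $z$ ranges over the vertices of $\mathcal C$. Each pair gives a valid quadratic $\tilde x^TH\tilde x-\ell(\tilde x)$. Let $\mathcal F$ consist of these and the linear facet inequalities.

If $(x,\Sigma)$ is feasible in (1), the hypothesis of the lemma holds for
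$$\xi=\tilde x,\qquad U=\begin{pmatrix}1&0\\x&\Sigma^{1/2}\end{pmatrix}.$$
Write the vectors in (6) as $(\alpha_z,c_z)\in\mathbb R\times\mathbb R^m$. The weights $\lambda_z$ define a random vertex $X$ with mean $x$. The first row of $U$ gives $\sum\sqrt{\lambda_z}\,\alpha_z=1$ and $\sum\sqrt{\lambda_z}\,c_z=0$. Therefore $\sum\alpha_z^2\ge1$, and
$$\Sigma^{1/2}=\sum_z\sqrt{\lambda_z}\,(z-x)c_z^T,\qquad\sum_z\|c_z\|^2\le m+\varepsilon.\tag{8}$$
By Cauchy–Schwarz, $\Sigma\preceq(m+\varepsilon)\operatorname{Cov}X$. Lemma II.1(a) completes the proof. ∎

*Proof of Theorem III.1(c):* By (a) and Lemma II.1(a), it suffices to find $X\in\mathcal C$ with mean $x$ and $\Sigma\preceq m\operatorname{Cov}X$.

For a box, take independent coordinates supported on the endpoints of their intervals. The constraints say that $\operatorname{diag}\Sigma\preceq\operatorname{Cov}X$, and $\Sigma\preceq m\operatorname{diag}\Sigma$ always holds.

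For a simplex, let $\lambda_z$ be the barycentric coordinates of $x$. The constraints say that $\|\Sigma^{1/2}\nabla\lambda_z\|^2\le\lambda_z(1-\lambda_z)$. Put $c_z=\Sigma^{1/2}\nabla\lambda_z/\sqrt{\lambda_z}$, or $c_z=0$ if $\lambda_z=0$. Since $I=\sum_z(z-x)\nabla\lambda_z^T$, the identity in (8) holds, with $\sum\|c_z\|^2\le\sum(1-\lambda_z)=m$. ∎

## IV. INTERVAL CONSTRAINTS

Let $\mathcal C=[0,1]^m$, with quadratic representation $\mathcal F_0=\{x_i(x_i-1)\}_{i=1}^m$. An instance has *depth at least* $\delta$ if $\mathcal Q$ meets $[\delta,1-\delta]^m$. This holds, in particular, when the true parameter lies in that smaller cube.

### A. The $\pi/2$ Theorem with Prescribed Means

Let $G$ be standard normal, let $s(q)=\sqrt{q(1-q)}$, and define the nonnegative 1-Lipschitz functions
$$L_{q,t}(z)=\max_{0\le\xi\le1}(z-t)(\xi-q)=(z-t)_+-q(z-t).\tag{9}$$
For $0<p\le1/2$, let $\gamma(p)$ be the infimum of $\mathbb E\sigma^2$ over random variables $\sigma\ge0$, independent of $G$, such that
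$$\mathbb EL_{q,t}(\sigma G)=\mathbb E(\sigma G-t)_++qt\ \ge\ s(q)\qquad(p\le q\le\tfrac12,\ t\ge0).\tag{10}$$
For $q\le1/2$ the left side is nonincreasing on $t\le0$. By the symmetry $(q,t)\mapsto(1-q,-t)$, condition (10) therefore extends to all $q\in[p,1-p]$ and all real $t$.

**Theorem IV.1:** Let $x\in[p,1-p]^m$, and let $\Sigma\succeq0$ satisfy $\Sigma_{ii}\le x_i(1-x_i)$. Then some random vector $X\in[0,1]^m$ has
$$\mathbb EX=x,\qquad\Sigma\preceq\gamma(p)\operatorname{Cov}X.$$
No smaller constant works in all dimensions.

The proof follows Rietz's projection argument [7], with thresholds chosen to preserve the means as in [13]. The additional ingredient is a common random scale.

*Proof:* Let $\sigma$ satisfy (10), and put $c=\mathbb E\sigma^2$. Let $z=\sigma g$, where $g$ is an independent standard Gaussian vector in $\mathbb R^m$, so that $\mathbb Ezz^T=cI$. Denote the rows of $\Sigma^{1/2}$ by $u_i^T$. If $u_i=0$, set $X_i=x_i$.

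Otherwise $Z_i=u_i^Tz/\|u_i\|$ is distributed as $\sigma G$. Choose a threshold $t$ and a function $\xi_i$, equal to $1$ above $t$ and $0$ below it, with $\xi_i(t)\in[0,1]$ and $\mathbb E\xi_i(Z_i)=x_i$. Then
$$\mathbb EZ_i\xi_i(Z_i)=\mathbb EL_{x_i,t}(Z_i)\ge s(x_i)\ge\|u_i\|.$$
Let $X_i$ be the convex combination of $\xi_i(Z_i)$ and the constant $x_i$ for which $\mathbb EZ_iX_i=\|u_i\|$. Rotational symmetry gives $\mathbb EX_iz=u_i$.

Thus $\mathbb E(X-x)z^T=\Sigma^{1/2}$. For every $h$,
$$h^T\Sigma h=\mathbb E\big[h^T(X-x)\cdot z^T\Sigma^{1/2}h\big]\le\sqrt{h^T(\operatorname{Cov}X)h}\ \sqrt{c\,h^T\Sigma h},$$
so $\Sigma\preceq c\operatorname{Cov}X$. Let $c\to\gamma(p)$ and use weak compactness of the distributions on the cube. Optimality is proved at the end of Section V-B. ∎

**Proposition IV.1:** We have $\gamma(1/2)=\pi/2$, and
$$1+\tfrac12\ln\frac{1-p}{p}\ \le\ \gamma(p)\ \le\ 5+\tfrac12\ln\frac{1-p}{p}.$$

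*Proof:* For $p=1/2$, condition (10) reduces to $\mathbb E\sigma\ge\sqrt{\pi/2}$, which gives the first claim. Put $T=\sqrt{(1-p)/p}$.

For the lower bound, let $z(u)$, $0<u<1$, be the decreasing quantile function of $\sigma G$. Taking $t=z(q)$ in (10) gives $\int_0^qz\ge s(q)$ for $q\in[p,1/2]$. Let $k(u)=T$ on $(0,p]$ and $k(u)=s'(u)$ on $(p,1/2]$. Then $k$ is a nonnegative mixture of indicators of intervals $(0,q]$ with $q\in[p,1/2]$, and $\int_0^qk=s(q)$ for these $q$. Hence $\int_0^{1/2}zk\ge\int_0^{1/2}k^2$. By Cauchy–Schwarz,
$$\mathbb E\sigma^2=2\int_0^{1/2}z^2\ge2\int_0^{1/2}k^2=2(1-p)+2\int_p^{1/2}\Big(\frac1{4u(1-u)}-1\Big)du=1+\ln T.$$

For the upper bound, let $W$ be independent of $G$, with density $we^{-w^2/2}$ on $w>0$. With $G'$ another independent standard normal,
$$\mathbb E|G/W-t|=\sqrt{\pi/2}\ \mathbb E\big|G-t|G'|\big|=\sqrt{1+t^2}.$$
Consequently
$$\mathbb EL_{q,t}(G/W)=\tfrac12\big(\sqrt{1+t^2}-(1-2q)t\big)\ge s(q).$$
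Thus $1/W$ satisfies (10) for every $p$. However, $G/W$ is a scaled Student variable with two degrees of freedom and has infinite variance, so we modify its tail.

Let $a=1/(3T)$ and $\beta=\Pr(W<a)$. Set $\sigma=1/W$ if $W\ge a$, and otherwise set $\sigma=\sigma_1:=a/\beta+\sqrt{\pi/2}\,T$. For $0\le t\le T$,
$$\beta\,\mathbb E(\sigma_1G-t)_+\ge\beta\Big(\frac{\sigma_1}{\sqrt{2\pi}}-\frac T2\Big)=\frac a{\sqrt{2\pi}}\ge\mathbb E\big[(G/W-t)_+;\,W<a\big],$$
so (10) is preserved. For $t>T$ it follows from $qT\ge s(q)$. Finally, $\frac12a^2e^{-1/18}\le\beta\le\frac12a^2$, so
$$\mathbb E\sigma^2=\int_a^\infty\frac{e^{-w^2/2}}w\,dw+\beta\sigma_1^2\le\ln(3T)+e^{-1/2}+\Big(\sqrt2e^{1/36}+\frac{\sqrt\pi}6\Big)^2<5+\ln T.\qquad∎$$

### B. The Loss at a Given Depth

**Theorem IV.2:** For every instance on the cube of depth at least $\delta$, and every $\eta\in(0,1)$,
$$V(\mathcal F_0)\le\frac{\gamma(\eta\delta)}{1-\eta}\,V^*.$$
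In particular, as $\delta\to0$, the ratio is at most $\frac12\ln(1/\delta)+\frac12\ln\ln(1/\delta)+O(1)$, uniformly in $m$.

*Proof:* Let $(x,\Sigma)$ solve (1), and let $x'\in\mathcal Q\cap[\delta,1-\delta]^m$. The constraints are jointly convex, so $((1-\eta)x+\eta x',(1-\eta)\Sigma)$ is feasible. Its first component lies in $[\eta\delta,1-\eta\delta]^m$. Apply Theorem IV.1 and Lemma II.1(a). For the last claim, take $\eta=1/\ln(1/\delta)$. ∎

## V. OPTIMALITY OF THE LOGARITHMIC FACTOR

We now show that the factor $\gamma(\delta)$ survives both a large number of added ellipsoids and any efficient use of the data.

**Theorem V.1:** Fix $\delta\in(0,1/2]$ and $c<\gamma(\delta)$. There is $\nu>0$ such that, for all large $m$, every representation $\mathcal F$ of $[0,1]^m$ with $|\mathcal F|\le e^{\nu m}$ satisfies $V(\mathcal F)>cV^*$ on some instance of depth at least $\delta$.

**Theorem V.2:** Fix $\delta\in(0,1/2]$ and $1\le c<\gamma(\delta)$. Unless P = NP, no polynomial-time algorithm computes, for every rational instance on the cube of depth at least $\delta$, a number $V$ with $R^2\le V\le cV^*$.

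The second theorem covers every upper bound on the minimax error, whether or not it comes from a representation.

### A. A Family of Instances

Write $\gamma=\gamma(\delta)$ and $\sigma_0=1/s(\delta)$, and fix a rational $\varepsilon\in(0,1/2)$. For a number $\sigma\ge0$, put
$$\varphi_{q,t}(\sigma)=\frac{2\,\mathbb EL_{q,t}(\sigma G)}{s(q)}-\sigma^2.$$

**Lemma V.1:** There are finitely many $q_j\in[\delta,1/2]$, $t_j\ge0$, and weights $w_j>0$ summing to one, with $q_j$, $w_j$, and $s(q_j)t_j$ rational, such that
$$\sum_jw_j\varphi_{q_j,t_j}(\sigma)\le1/\gamma+\varepsilon\qquad\text{for all }\sigma\ge0.\tag{11}$$

*Proof:* Each $\varphi_{q,t}$ has derivative at most $2\sigma_0-2\sigma$, so it suffices to consider $[0,\sigma_0]$. For a random $\sigma$ in this interval, let $\tau=\inf_{q,t}\mathbb EL_{q,t}(\sigma G)/s(q)\ge0$. If $\tau>0$, then $\sigma/\tau$ satisfies (10). In all cases $\mathbb E\sigma^2\ge\gamma\tau^2$, and therefore
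$$\inf_{q,t}\mathbb E\varphi_{q,t}(\sigma)\le2\tau-\gamma\tau^2\le1/\gamma.$$
Apply the minimax theorem to the compact set of distributions on $[0,\sigma_0]$ and the convex hull of the functions $\varphi_{q,t}$. This gives (11) with $\varepsilon/2$. A small perturbation gives the rationality conditions. ∎

Abbreviate $s_j=s(q_j)$ and $L_j=L_{q_j,t_j}$. Let $\alpha_j$ be the rational numbers that are proportional to $w_j/s_j^2$ and sum to one.

Given a partition of the coordinates into groups $I_j$, set $x_i^\circ=q_j$ and $b_i=s_jt_j$ for $i\in I_j$. Define
$$N=\sum_j|I_j|s_j^2\ \ge\ \frac m{\sigma_0^2},\qquad\Psi(h)=\sum_j\sum_{i\in I_j}\big[2s_jL_j(h_i/s_j)-h_i^2\big].$$
Given also a subspace $\mathcal S$ with orthogonal projection $P$, consider the instance
$$A=I-P+\varepsilon P,\qquad y=Ax^\circ-A^{-1}b,\qquad\rho=\varepsilon^2N+\|A^{-1}b\|^2.$$
With $u=x-x^\circ$, it has
$$f_0(x)=\|(I-P)u\|^2+\varepsilon^2\|Pu\|^2+2b^Tu-\varepsilon^2N.\tag{12}$$
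Since $f_0(x^\circ)<0$, its depth is at least $\delta$.

**Lemma V.2:** If $\Psi(h)\le(1/\gamma+2\varepsilon)N$ for all $h\in\mathcal S$ with $\|h\|^2\le m$, then $V^*\le(1/\gamma+3\varepsilon)N$.

*Proof:* For $x$ in the cube, $h=Pu$ satisfies $\|h\|^2\le m$. By (9),
$$\|Pu\|^2-2b^Tu=2(h-b)^Tu-\|h\|^2\le\Psi(h).$$
Hence $f(x)=\|Pu\|^2-2b^Tu-(1/\gamma+2\varepsilon)N$ is valid. Add it to (12) and apply Lemma II.1(b). ∎

### B. The Number of Ellipsoids

We take $\mathcal S$ to be random, in the spirit of Grothendieck's example for $\pi/2$ (see [9]).

*Proof of Theorem V.1:* Implied constants may depend on $\delta$ and $\varepsilon$. Choose $|I_j|=\alpha_jm+O(1)$, so that $|I_j|s_j^2=w_jN+O(1)$. Let $D$ be diagonal with entries $s_j$ on $I_j$. Let $\Gamma$ be an $m\times r$ standard Gaussian matrix, where $r=\lfloor\nu'm\rfloor$ for a small constant $\nu'>0$. Put
$$U=D\Gamma,\qquad\mathcal S=\operatorname{range}U,\qquad\Sigma=(1-\varepsilon)UU^T/r.$$
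We claim that, with probability tending to one,
$$\|U^TU-NI\|\le\varepsilon N,\qquad\sup_{\|a\|\le2\sigma_0}\Psi(Ua)\le(1/\gamma+2\varepsilon)N.\tag{13}$$

For fixed $a$ in this ball, $\|Ua\|^2$ and $\Psi(Ua)$ are sums of $m$ independent terms with bounded subexponential norms. The first has mean $N\|a\|^2$. By (11), the second has mean at most $(1/\gamma+\varepsilon)N+O(1)$. Bernstein's inequality [14] bounds the probability of a deviation $\varepsilon N/4$ by $e^{-\Omega(m)}$. A net of constant mesh has $e^{O(r)}$ points, so a union bound applies if $\nu'$ is small. A $1/4$-net of the unit sphere gives the first part of (13). On that event, $a\mapsto\Psi(Ua)$ is $O(m)$-Lipschitz on the ball, so a sufficiently fine net gives the second part.

By (13), $\|Ua\|^2\le m$ implies $\|a\|\le2\sigma_0$. Lemma V.2 therefore applies. Moreover $(1-\varepsilon)^2N\le\operatorname{Tr}\Sigma\le N$, so $f_0(x^\circ,\Sigma)=\varepsilon^2(\operatorname{Tr}\Sigma-N)\le0$.

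Let $f\in\mathcal F$ have matrix $H$. Averaging $f$ over independent Bernoulli coordinates with mean $x^\circ$ gives $f(x^\circ)+\operatorname{Tr}(DHD)\le0$. Diagonalizing $DHD$ shows that
$$\operatorname{Tr}(H\Sigma)=(1-\varepsilon)\operatorname{Tr}(DHD)\,Y,$$
where $Y$ is a convex combination of variables distributed as $\chi_r^2/r$. By Jensen's inequality, the moment generating function of $Y$ is at most that of $\chi_r^2/r$. Hence $\Pr\{(1-\varepsilon)Y>1\}\le e^{-\Omega(r)}$.

For small $\nu$, a union bound shows that $(x^\circ,\Sigma)$ is feasible for all of $\mathcal F$ with probability tending to one. Then
$$\frac{V(\mathcal F)}{V^*}\ge\frac{\operatorname{Tr}\Sigma}{V^*}\ge\frac{(1-\varepsilon)^2}{1/\gamma+3\varepsilon},\tag{14}$$
which exceeds $c$ for small $\varepsilon$. ∎

For $\mathcal F=\mathcal F_0$, the pair $(x^\circ,\Sigma)$ satisfies the hypotheses of Theorem IV.1 with $p=\delta$. By (14) and Lemma II.1(a), the constant in that theorem cannot be reduced.

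### C. Computational Complexity

We use the following result of Guruswami, Raghavendra, Saket, and Wu [15], in the form stated in [10].

A *label cover instance* is a regular graph with a map $\pi_{ev}:[n]\to[n']$ for each edge $e$ and endpoint $v$. A labeling $(k_v)$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(k_v)=\pi_{ev'}(k_{v'})$. For all $\zeta,\eta>0$, there are constants $n,n'$, and a constant $d$ depending only on $\zeta$, such that it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances with the following properties:

1. At each vertex, two distinct labels have the same image on at most a fraction $\eta$ of the incident edges.
2. Every fiber of every $\pi_{ev}$ has at most $d$ elements.
3. Every vertex set of density $\beta$ spans at least a fraction $\beta^2/2$ of the edges.

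The consistency subspace and the decoding step below follow [10], [15]. We combine them with Lemma V.1, which treats several biases at once.

*Proof of Theorem V.2:* Let $\theta=\varepsilon/(12\sigma_0^2)$ and $\zeta=\theta^{12}/(64\sigma_0^4)$. With $d=d(\zeta)$, let $S=16d^2\sigma_0^2/\theta^4$ and $\eta=\theta^4/(4S^2)$.

Fix an integer $M\ge1/\varepsilon$. Replace the label set by $[n]\times[M]$ and each map by $\pi_{ev}\times\mathrm{id}$. This preserves the optimal value and properties 1–3. A satisfiable instance now has $M$ satisfying labelings that differ pairwise at every vertex. We again write $n$ for the number of labels.

Let $\mathcal H$ be the space of families $a=(a^v)$, $a^v\in\mathbb R^n$, such that
$$\sum_{k\in\pi_{ev}^{-1}(l)}a_k^v=\sum_{k\in\pi_{ev'}^{-1}(l)}a_k^{v'}\qquad\text{for all }e=\{v,v'\}\text{ and all }l.\tag{15}$$
Let $B$ be a common denominator of the $q_j$. The group $I_j$ consists of all pairs $(v,\omega)$ with $\omega\in[B]^n$, each repeated a fixed number of times proportional to $\alpha_j$. Thus $|I_j|s_j^2=w_jN$. At such a coordinate define
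$$h(a)_{j,v,\omega}=\sum_ka_k^v\big(\mathbf 1\{\omega_k\le Bq_j\}-q_j\big),$$
and let $\mathcal S=h(\mathcal H)$. The instance (12) is rational and computable in polynomial time. Writing $\mathbb E_v$ for the average over vertices, we have
$$b^Th(a)=0,\qquad h(a)^Th(\tilde a)=N\,\mathbb E_v\langle a^v,\tilde a^v\rangle.$$

*Satisfiable case.* A satisfying labeling gives $a^v=e_{k_v}$, which obeys (15). The point $x^\circ+h(a)$ is a vertex of the cube at which $f_0=0$, so it lies in $\mathcal Q$. The $M$ labelings give orthogonal vectors $h(a)$ of squared norm $N$. Their mean squared distance from any point is at least $(1-1/M)N$. Hence $R^2\ge(1-\varepsilon)N$.

*Unsatisfiable case.* Let $a\in\mathcal H$ satisfy $\|h(a)\|^2\le m$, so that $\mathbb E_v\|a^v\|^2\le\sigma_0^2$. We claim that
$$\Pr_v\{\|a^v\|_\infty>\theta\}\le2\theta^2.\tag{16}$$

Suppose not. By Markov's inequality, the vertices with $\|a^v\|_\infty>\theta$ and $\|a^v\|\le\sigma_0/\theta$ have density at least $\theta^2$. For each of them, $J_v=\{k:|a^v_k|\ge\theta/(4d)\}$ has at most $S$ elements. By properties 1 and 3, at least a fraction $\theta^4/2-\eta S^2=\theta^4/4$ of the edges join two such vertices and have both maps injective on the respective sets $J_v$.

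On such an edge $\{v,v'\}$, choose $k$ with $|a_k^v|>\theta$. By property 2, the sum over its fiber exceeds $3\theta/4$ in absolute value. By (15), so does the corresponding sum at $v'$. That fiber contains at most one element of $J_{v'}$, so it contains a label $k'$ with $|a^{v'}_{k'}|>\theta/2$.

Label each of these vertices independently and uniformly from $\{k:|a_k^v|\ge\theta/2\}$, a set of size at most $4\sigma_0^2/\theta^4$. The expected fraction of satisfied edges is at least $(\theta^4/4)\big(\theta^4/(4\sigma_0^2)\big)^2=\zeta$. This contradiction proves (16).

For fixed $j,v$ and uniform $\omega$, the variable $Z=h(a)_{j,v,\omega}/s_j$ is a sum of independent centered terms. Each is bounded by $\sigma_0\|a^v\|_\infty$, and their total variance is $\|a^v\|^2$. A sum of independent centered variables $Y_k$ with total variance $\sigma^2$ is within Wasserstein distance $3\sum\mathbb E|Y_k|^3/\sigma^2$ of $\sigma G$ [16, Ch. 3]. Since $L_j$ is 1-Lipschitz,
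$$\big|\mathbb EL_j(Z)-\mathbb EL_j(\|a^v\|G)\big|\le\min\{3\sigma_0\|a^v\|_\infty,\ 2\|a^v\|\}.$$
By (16) and Cauchy–Schwarz, the right side has average at most $6\sigma_0\theta$. Applying (11) at each vertex gives
$$\Psi(h(a))/N\le1/\gamma+\varepsilon+12\sigma_0^2\theta=1/\gamma+2\varepsilon.$$
Hence $V^*\le(1/\gamma+3\varepsilon)N$ by Lemma V.2.

Choose $\varepsilon$ so that $c(1/\gamma+3\varepsilon)<1-\varepsilon$. Comparing $V$ with $(1-\varepsilon)N$ then distinguishes the two cases. ∎

## VI. EXAMPLES

### A. A Trapezoid

The quadratic representation need not be near-optimal beyond boxes and simplices. Let $\mathcal C$ have vertices $(0,0)$, $(\eta,0)$, $(1,1)$, $(0,1)$, where $0<\eta<1$. Its quadratic representation $\mathcal F$ comes from
$$0\le x_1\le1,\qquad0\le x_2\le1,\qquad\eta-1\le x_1-(1-\eta)x_2\le\eta.$$

Take $f_0=x_2^2+x_2+\eta^3(x_1^2-1)$. The pair $x=(\eta/2,0)$, $\Sigma=\frac\eta2(1-\frac\eta2)e_1e_1^T$ is feasible in (1). On the other hand, $x_1(x_1-\eta)-x_2$ is valid, so Lemma II.1(b) gives $V^*\le\eta^2/4+\eta^3$. Thus
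$$\Lambda(\mathcal F)\ge\frac{2-\eta}{\eta(1+4\eta)},$$
which is unbounded as $\eta\to0$. By Theorem III.1(b), each of these trapezoids has a fixed representation with loss at most $2+\varepsilon$.

### B. The Actual Estimation Error

So far we have compared error bounds. Since $\hat x_{\mathcal F}\in\mathcal Q$, the error itself always lies between $R^2$ and $4R^2$. One ellipsoid can move it across almost this entire range.

**Proposition VI.1:** For every representation $\mathcal F$ of $[0,1]^m$, $m\ge9$, there are an instance and a valid quadratic $g$ such that
$$\operatorname{err}(\hat x_{\mathcal F})\ge\big(4-O(m^{-1/4})\big)R^2,\qquad\operatorname{err}(\hat x_{\mathcal F\cup\{g\}})\le\big(1+O(m^{-1/2})\big)R^2,$$
with absolute implied constants.

*Proof:* Let $k=m-5$ and $\varepsilon=k^{-1/2}$. In (2) take $z_i=e_i$ and $\bar x=\bar v=\frac12(e_{k+1}+\dots+e_{k+4})$. For small $\theta$ we have $1\le\|v\|^2\le2$. Put
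$$a=\sum_{i\le k}\theta^{-i}e_i,\quad b=\sum_{i\le k}\theta^{-2i}e_i,\quad\Pi=\frac{va^T}k+e_me_m^T,\quad\kappa=\frac{(1+\varepsilon)\|v\|^2}{(1-\varepsilon)k^2}.$$
Then $\Pi$ fixes $v$ and $e_m$, and $\kappa k=O(\varepsilon^2)$. Define $f$ and $f_0$ by (3) and (4). As before, $f$ is valid for small $\theta$.

Both $x^\circ$ and $x^\circ+e_m$ lie in $\mathcal Q$, so $R^2\ge1/4$. Let $g=\kappa f+(1+\varepsilon)x_m(x_m-1)$. Since $\|\Pi x\|^2=\|v\|^2(a^Tx)^2/k^2+x_m^2$, the computation in (5) and Lemma II.1(b) give
$$R^2\le V(\mathcal F\cup\{g\})\le\tfrac14(1+\varepsilon)+\varepsilon\|v\|^2+\kappa k=\tfrac14+O(\varepsilon).$$
This proves the second inequality.

Now let $(x,\Sigma)$ solve (1) for $\mathcal F$. By Lemma III.1, $\operatorname{Tr}\Sigma\ge(1-\varepsilon)\|v\|^2$ for small $\theta$. Also $b^Tu\ge-k$, because $x$ lies in the cube. The constraint $f_0(x,\Sigma)\le0$ therefore gives
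$$\|x-x^\circ\|^2\le\varepsilon\|v\|^2+\kappa k/\varepsilon=O(\varepsilon).$$
The squared distance from $x=\hat x_{\mathcal F}$ to $x^\circ+e_m$ is thus at least $1-O(\sqrt\varepsilon)$, which proves the first inequality. ∎

## VII. CONCLUSION

We have determined the best worst-case guarantee that a fixed ellipsoidal representation of linear constraints can give the RCC. For every full-dimensional polytope in $\mathbb R^m$ the infimum of the loss is $m$, and the quadratic representation attains it for boxes and simplices. On the cube at depth $\delta$, the dimension-free loss is asymptotic to $\frac12\ln(1/\delta)$, and no polynomial-time error bound improves the leading term unless P = NP.

Two questions remain open. The representation in Theorem III.1(b) is obtained by compactness, and we have no bound on its size. Also, although $\gamma$ is the exact constant in Theorem IV.1, our upper and lower bounds in terms of depth differ by an additive $\frac12\ln\ln(1/\delta)+O(1)$.

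## REFERENCES

[1] Y. C. Eldar, A. Beck, and M. Teboulle, "A minimax Chebyshev estimator for bounded error estimation," *IEEE Trans. Signal Process.*, vol. 56, no. 4, pp. 1388–1397, 2008.

[2] A. Beck and Y. C. Eldar, "Regularization in regression with bounded noise: A Chebyshev center approach," *SIAM J. Matrix Anal. Appl.*, vol. 29, no. 2, pp. 606–625, 2007.

[3] S. Poljak, F. Rendl, and H. Wolkowicz, "A recipe for semidefinite relaxation for (0,1)-quadratic programming," *J. Global Optim.*, vol. 7, no. 1, pp. 51–73, 1995.

[4] S. Foucart and C. Liao, "S-procedure relaxation: A case of exactness involving Chebyshev centers," arXiv:2310.09677.

[5] Y. Xia, M. Yang, and S. Wang, "Chebyshev center of the intersection of balls: Complexity, relaxation and approximation," arXiv:1901.07645.

[6] Y. Tang, J.-B. Lasserre, and H. Yang, "Uncertainty quantification of set-membership estimation in control and perception: Revisiting the minimum enclosing ellipsoid," arXiv:2311.15962.

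[7] R. E. Rietz, "A proof of the Grothendieck inequality," *Israel J. Math.*, vol. 19, pp. 271–276, 1974.

[8] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, pp. 141–160, 1998.

[9] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, no. 4, pp. 787–803, 2006.

[10] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory Comput.*, vol. 13, 2017; arXiv:1412.4413.

[11] A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan, "On quadratic programming with a ratio objective," arXiv:1101.1710.

[12] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, pp. 363–366, 1960.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

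[14] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[15] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Trans. Algorithms*, vol. 12, no. 1, 2016.

[16] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Berlin, Germany: Springer, 2011.
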